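\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the two-term large-time expansion of the value function for strictly dissipative optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-dimensional optimal control problem with $C^1$ data and fixed endpoints. Assume that it is strictly dissipative, with bounded storage, at a steady state with interior control and controllable linearization. We give a short proof of a theorem of A\v{s}kovi\'c, Tr\'elat and Zidani: if the forward and backward stabilization costs are finite, the value in time $T$ is $T$ times the static value, plus these two costs, plus $\mathrm{o}(1)$. The proof compares both sides with one free-time quantity and involves no optimal trajectory. The original assumptions on existence, uniqueness and boundedness of minimizers and on minimum-time trajectories are not needed.
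\end{abstract}

\section{Introduction}

The behavior of value functions on long horizons is a classical question for Hamilton--Jacobi equations (\cite{BS}) and in Lagrangian dynamics (\cite{CI}). In optimal control it is usually approached through the \emph{turnpike property}, according to which long optimal trajectories spend most of their time near an optimal steady state $\bar y$ (see the survey \cite{TZ}). A standard sufficient condition combines reachability with a strict form of the dissipativity of Willems (\cite{W}, \cite{FKJB}, \cite{TZh}, \cite{G}).

\medskip
For linear quadratic problems, the value function was expanded beyond its leading term in \cite{EKPZ} and \cite{ATZlq}. For strictly dissipative nonlinear problems, A\v{s}kovi\'c, Tr\'elat and Zidani \cite[Theorem 5.1]{ATZ} proved, under eight assumptions $(A_1)$--$(A_8)$, that
\begin{equation}\label{expansion}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)+\mathrm{o}(1)\qquad\text{as }T\to+\infty .
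\end{equation}
Here $v(T,x,z)$ is the least cost of going from $x$ to $z$ in time $T$, $\bar v$ is the static value, and $v_f$, $v_b$ are the values of a forward and a backward infinite-horizon problem. Their proof is the only one we know of in this generality. It first shows that the finite-horizon minimizers pass close to $\bar y$ and, by Barbalat's lemma, that the two infinite-horizon minimizers converge to $\bar y$. It then converts these minimizers into competitors for one another by means of minimum-time controls.

\medskip
In this note we prove \eqref{expansion} without studying minimizers. Let $U$ be a small ball around $\bar y$. Let $m$ be the least shifted cost of going from $x$ to $U$ plus that of going from $U$ to $z$, both \emph{in free time}. Dissipativity alone shows that $m$ is a lower bound for $v_f(x)+v_b(z)$ and, asymptotically, for $v(T,x,z)-T\bar v$. Controllability alone shows that $m$ is almost an upper bound for the same two quantities. Hence they agree in the limit. No trajectory has to be shown to converge, and the only lemma left is the classical linear test for local controllability.

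\section{Setting of the problem}

Let $f:\mathbb{R}^n\times\mathbb{R}^p\to\mathbb{R}^n$, $f^0:\mathbb{R}^n\times\mathbb{R}^p\to\mathbb{R}$ and $\Omega\subset\mathbb{R}^p$. A pair $(y(\cdot),u(\cdot))$ is \emph{admissible} on an interval $I$ if $u\in L^\infty_{\mathrm{loc}}(I,\Omega)$, $y$ is locally absolutely continuous, and
\[
\dot y(t)=f(y(t),u(t))\qquad\text{for almost every }t\in I .
\]
An \emph{arc} is an admissible pair on a compact interval, possibly reduced to a point. Arcs can be translated in time, cut and concatenated. With the convention $\inf\emptyset=+\infty$, the value function is
\[
v(T,x,z):=\inf\Big\{\int_0^T f^0(y,u)\,dt\ \Big|\ (y,u)\text{ is an arc on }[0,T]\text{ from }x\text{ to }z\Big\}.
\]

Let $(\bar y,\bar u)$ be a solution of the static problem
\[
\bar v:=\min_{f(y,u)=0}f^0(y,u),
\]
and set $w:=f^0-\bar v$. From now on, the \emph{cost} of an arc $\gamma=(y,u)$ defined on $I$ is the shifted cost $C(\gamma):=\int_I w(y,u)\,dt$. Resting at $\bar y$ with the control $\bar u$ costs nothing, and
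\[
V_T:=v(T,x,z)-T\bar v
\]
is the infimum of the costs of the arcs of duration $T$ from $x$ to $z$.

\medskip
The forward and backward values are
\begin{equation}\label{vfvb}
v_f(x):=\inf_{y(0)=x}\int_0^{+\infty}w(y,u)\,dt,\qquad
v_b(z):=\inf_{y(0)=z}\int_{-\infty}^{0}w(y,u)\,dt .
\end{equation}
The infima run over the admissible pairs, on $[0,+\infty)$ and on $(-\infty,0]$ respectively, whose improper integral converges.

\begin{remark}
In \cite{ATZ}, $v_b$ is defined on $[0,+\infty)$ with the dynamics $-f$. The change of variable $t\mapsto-t$ gives the form \eqref{vfvb}.
\end{remark}

\section{Assumptions}

\noindent\textit{\textbf{Global assumptions}}:

\medskip
\noindent $(H_1)$ (\textit{Regularity}): The maps $f$ and $f^0$ are $C^1$.

\medskip
\noindent $(H_2)$ (\textit{Strict dissipativity}): There are a bounded function $S:\mathbb{R}^n\to\mathbb{R}$ and a continuous, strictly increasing function $\alpha:[0,+\infty)\to[0,+\infty)$ with $\alpha(0)=0$ such that every arc $\gamma=(y,u)$ on an interval $[t_0,t_1]$ satisfies
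\[
C(\gamma)\geqslant S(y(t_1))-S(y(t_0))+\int_{t_0}^{t_1}\alpha(\|y(t)-\bar y\|)\,dt .
\]

\noindent\textit{\textbf{Local assumption}}:

\medskip
\noindent $(H_3)$ (\textit{Controllability}): The point $\bar u$ is interior to $\Omega$, and the matrices $A:=\frac{\partial f}{\partial y}(\bar y,\bar u)$, $B:=\frac{\partial f}{\partial u}(\bar y,\bar u)$ satisfy $\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n$.

\section{Comments}

All three assumptions are made in \cite{ATZ}. Indeed, $(H_1)$ is $(A_1)$. Assumption $(H_2)$ follows from $(A_6)$, where $\alpha$ is applied to the larger quantity $\|(y-\bar y,u-\bar u)\|$. Assumption $(H_3)$ is $(A_7)$ together with the last clause of $(A_5)$. Moreover, $v_f(x)$ and $v_b(z)$ are finite under $(A_4)$. Theorem \ref{main} below therefore contains \cite[Theorem 5.1]{ATZ}.

We do not use the existence and uniqueness of minimizers $(A_2)$, their boundedness $(A_3)$, the bound on finite-horizon costs in $(A_4)$, the uniqueness statements in $(A_5)$, the bound on minimum-time trajectories $(A_8)$, or the compactness of $\Omega$.

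\medskip
The ingredients of the proof are known. Lemma \ref{join} is the linear test (\cite{LM}, \cite{Co}), proved here for completeness. Inequality \eqref{outside} is the usual estimate behind measure-turnpike theorems (\cite{FKJB}, \cite{TZh}, \cite[Section 3.1]{G}). A similar pair of facts is used for the exit problem in \cite[Chapter 4]{FW}. Cutting a trajectory near $\bar y$ and inserting a rest at $\bar y$ is taken from \cite{ATZ}.

Free-time infima are also familiar. They are analogues of Ma\~n\'e's action potential, and \eqref{expansion} parallels the factorization of the Peierls barrier through the Aubry set (see \cite{CI}). For nonnegative costs, exit-time and infinite-horizon problems are studied together in \cite{MS}. Our contribution is the observation that comparing both sides of \eqref{expansion} with one such quantity makes the asymptotic analysis of trajectories in \cite[Section 5.1]{ATZ} unnecessary.

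\section{Main result}

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_3)$. Then, for all $x,z\in\mathbb{R}^n$,
\[
\lim_{T\to+\infty}\big(v(T,x,z)-T\bar v\big)=v_f(x)+v_b(z)\qquad\text{in }(-\infty,+\infty].
\]
In particular, \eqref{expansion} holds whenever $v_f(x)$ and $v_b(z)$ are finite.
\end{theorem}

\subsection{A useful lemma}

\begin{lemma}\label{join}
Assume $(H_1)$ and $(H_3)$. For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\|\xi-\bar y\|<\delta$, there are an arc from $\xi$ to $\bar y$ and an arc from $\bar y$ to $\xi$, each of cost at most $\varepsilon$.
\end{lemma}

\begin{proof}
For $q\in\mathbb{R}^n$, let $u_q(t):=\bar u+B^\top e^{-tA^\top}q$, and let $y_q$ be the corresponding solution with $y_q(0)=\bar y$. For $q=0$ this is the constant pair $(\bar y,\bar u)$, along which $w=0$. Solutions of differential equations with $C^1$ data depend in a $C^1$ way on parameters. Hence, for $q$ in an open neighborhood $Q$ of $0$, the pair $(y_q,u_q)$ is admissible on $[-1,1]$ and $\int_{-1}^1|w(y_q,u_q)|\,dt\leqslant\varepsilon$. Moreover, the two maps $q\mapsto y_q(\pm1)$ are $C^1$, and their differentials at $0$ are
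\[
e^{\pm A}\int_0^{\pm1}e^{-tA}BB^\top e^{-tA^\top}dt .
\]
If one of these matrices annihilates $q$, then $B^\top e^{-tA^\top}q=0$ for $t$ between $0$ and $\pm1$. Differentiating at $t=0$ gives $q^\top A^kB=0$ for all $k\geqslant0$, so $q=0$ by $(H_3)$. By the inverse function theorem, the images of $Q$ under both maps contain a ball centered at $\bar y$. The restrictions of the pairs $(y_q,u_q)$ to $[-1,0]$ and to $[0,1]$ provide the required arcs.
\end{proof}

\subsection{Proof of the main result}\label{proofmain}

\begin{proof}
Fix $\varepsilon>0$, take $\delta$ from Lemma \ref{join}, and let $U$ be the open ball of center $\bar y$ and radius $\delta$. Allowing arcs of any duration, define
\begin{align*}
m_f&:=\inf\{C(\gamma)\mid\gamma\text{ is an arc from }x\text{ to a point of }U\},\\
m_b&:=\inf\{C(\gamma)\mid\gamma\text{ is an arc from a point of }U\text{ to }z\}.
\end{align*}
By $(H_2)$, every arc $\gamma=(y,u)$ satisfies
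\begin{equation}\label{outside}
C(\gamma)\geqslant\alpha(\delta)\operatorname{meas}\{t\mid y(t)\notin U\}-2\sup|S| .
\end{equation}
In particular, $m_f,m_b>-\infty$. Set $m:=m_f+m_b$. We claim that the three quantities
\begin{equation}\label{three}
v_f(x)+v_b(z),\qquad\liminf_{T\to+\infty}V_T,\qquad\limsup_{T\to+\infty}V_T
\end{equation}
all lie between $m$ and $m+2\varepsilon$.

\medskip
\noindent$\triangleright$ \textbf{Step 1: lower bound.}
Let $(y,u)$ be a competitor for $v_f(x)$. Its integral converges, so by \eqref{outside} it spends only a finite time outside $U$. Thus $y(t_k)\in U$ for some sequence $t_k\to+\infty$, and
\[
\int_0^{+\infty}w(y,u)\,dt=\lim_{k\to+\infty}\int_0^{t_k}w(y,u)\,dt\geqslant m_f .
\]
Hence $v_f(x)\geqslant m_f$. The same argument on $(-\infty,0]$ gives $v_b(z)\geqslant m_b$.

Now take an arc of duration $T$ from $x$ to $z$. If it meets $U$, cutting it there shows that it costs at least $m$. Otherwise, by \eqref{outside}, it costs at least $\alpha(\delta)T-2\sup|S|$, which tends to $+\infty$ with $T$. Hence $\liminf V_T\geqslant m$.

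\medskip
\noindent$\triangleright$ \textbf{Step 2: upper bound.}
We may assume that $m<+\infty$. Take any arc $\gamma_f$ from $x$ to $U$ and any arc $\gamma_b$ from $U$ to $z$. By Lemma \ref{join}, at an extra cost of at most $\varepsilon$ each, they extend to an arc from $x$ to $\bar y$ and an arc from $\bar y$ to $z$.

Resting at $\bar y$ is free. An infinite rest after the first arc, or before the second, gives a competitor for $v_f(x)$, or for $v_b(z)$. A finite rest between the two gives a competitor for $V_T$, for every sufficiently large $T$. Therefore
\[
\max\Big\{v_f(x)+v_b(z),\ \limsup_{T\to+\infty}V_T\Big\}\leqslant C(\gamma_f)+C(\gamma_b)+2\varepsilon .
\]
Taking the infimum over $\gamma_f$ and $\gamma_b$ proves the claim.

\medskip
\noindent$\triangleright$ \textbf{Conclusion.}
The quantities \eqref{three} are either all equal to $+\infty$, or all finite and within $2\varepsilon$ of one another. They do not depend on $\varepsilon$, so they coincide.
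\end{proof}

\begin{remark}
The proof also applies if the integrals in \eqref{vfvb} are read as Lebesgue integrals, or as upper limits of partial integrals. Step 1 only needs the partial integrals to be bounded above, and the competitors of Step 2 are at rest outside a bounded time interval.
\end{remark}

\section{Conclusions}

When $v_f(x)$ and $v_b(z)$ are finite, the expansion \eqref{expansion} follows from two facts: staying away from $\bar y$ for a long time is expensive, and points near $\bar y$ can be joined to it cheaply in both directions. Finite dimension and differentiability enter only through Lemma \ref{join}. The argument of Section \ref{proofmain} thus applies unchanged to any autonomous system in a normed space that satisfies $(H_2)$ and the conclusion of that lemma. We have not addressed the verification of these two properties for partial differential equations.

\end{document}
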